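# A short proof of the dominance criterion for Bayes estimators of a bounded normal mean with uniform priors on spheres

Claude

*Autonomous unpublished manuscript*

**Summary**

For $X\sim N_p(\theta,I_p)$ with $\|\theta\|\le m$ and squared error loss, let $\delta_\alpha$ be the Bayes estimator of $\theta$ for the uniform prior on the sphere of radius $\alpha\in[0,m]$ about the origin. Fourdrinier and Marchand (2010) proved, for $p\ge3$, that $\delta_\alpha$ dominates the maximum likelihood estimator if and only if its risk is no larger at the centre and on the boundary of the ball. We give a short, self-contained proof that is valid for every $p\ge1$. It compares conditional risks directly, and needs neither Stein's unbiased estimate of risk nor the variation diminishing theorem. We also recover the limits of the cutoff values of $\alpha/\sqrt p$ as $p\to\infty$ with $m/\sqrt p$ fixed.

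*AMS subject classifications.* 62F10, 62F15, 62F30, 62C10, 62H12.

*Keywords and phrases:* Bounded normal mean, Bayes estimators, maximum likelihood, dominance, conditional risk, coupling.

## 1. Introduction

Suppose that $X\sim N_p(\theta,I_p)$ is observed, and that $\theta$ is to be estimated under squared error loss. The mean is known to lie in $\Theta(m)=\{\theta:\|\theta\|\le m\}$, where $m>0$. Any other known centre and known common variance reduce to this case by a change of location and scale.

The maximum likelihood estimator is $\delta_{\rm mle}(x)=(\|x\|\wedge m)\,x/\|x\|$. We compare it with the Bayes estimator $\delta_\alpha$ for the uniform prior on $S_\alpha=\{\theta:\|\theta\|=\alpha\}$. The difference of their risks depends on $\theta$ only through its norm, and we write it as
$$\Delta_\alpha(\lambda)=E_\theta\|\delta_\alpha(X)-\theta\|^2-E_\theta\|\delta_{\rm mle}(X)-\theta\|^2,\qquad \lambda=\|\theta\|.$$
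Thus $\delta_\alpha$ dominates $\delta_{\rm mle}$ when $\Delta_\alpha\le0$ on $[0,m]$, with strict inequality somewhere. The closest earlier results are the following.

**(i)** Marchand and Perron (2001) showed that $\delta_m$ dominates $\delta_{\rm mle}$ when $m\le\sqrt p$.

**(ii)** Fourdrinier and Marchand (2010, Corollaries 1 and 2) showed, for $p\ge3$ and $0\le\alpha\le m$, that $\delta_\alpha$ dominates $\delta_{\rm mle}$ if and only if $\Delta_\alpha(0)\le0$ and $\Delta_\alpha(m)\le0$. The first condition is redundant when $\alpha\le\sqrt p$. Their Theorems 1 and 2 describe the resulting cutoffs in $\alpha$ for large $p$.

Our subject is (ii). The result of the same paper on dominance by all orthogonally invariant Bayes estimators has a separate proof, which we do not revisit.

The only proof of (ii) known to us is the original one. It forms Stein's (1981) unbiased estimate of $\Delta_\alpha$ and determines its possible sign patterns on each side of $\|x\|=m$. This uses the concavity of the Bessel ratio $\rho=I_{p/2}/I_{p/2-1}$ and the monotonicity of $t\{1-\rho(t)\}$, the latter being the source of the restriction $p\ge3$. Variation diminishing (Karlin, 1957; Brown, Johnstone and MacGibbon, 1981) and the admissibility of $\delta_\alpha$ complete the argument.

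We replace all of these steps by two observations on the conditional difference of risks given $\|X\|$.

**(A)** It is nonpositive at $\lambda=\alpha$, and at any other $\lambda\in[0,m]$ it is a convex combination of its values at $\alpha$ and at an endpoint (Lemma 2). This settles the range $\lambda\le\alpha$, and hence the whole problem for $\delta_m$.

**(B)** Its restriction to the region where $\delta_\alpha$ shrinks more than $\delta_{\rm mle}$ increases stochastically with $\lambda\in[\alpha,m]$ (Lemma 3). Together with (A), this settles the range $\lambda\ge\alpha$.

The argument is the same in every dimension, so it extends (ii) to $p=1,2$. It also shows that each endpoint condition by itself controls the risk on its own side of $\alpha$.

Conditioning on $\|X\|$ is the method of Marchand and Perron (2001). See Moors (1985) for an earlier form, and Kortbi and Marchand (2012) for unknown variance. Fourdrinier and Marchand use it on the boundary to pass from the criterion to the cutoffs. We follow them in that step and in the outline of the asymptotics, where a differential equation takes the place of the bounds of Amos (1974).

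## 2. Main results

### 2.1. Preliminary results

The facts in this subsection are classical, and we include their proofs. See Berry (1990) and Robert (1990) for the form of $\delta_\alpha$, and Watson (1983) for the properties of $\rho$.

Put $R=\|X\|$, and let $U$ be uniform on $S_1$ (so $U=\pm1$ if $p=1$). For $\lambda,r,t\ge0$, define $h(r)=r\wedge m$ and
$$\ell_\lambda(r)=e^{-\lambda^2/2}E[e^{\lambda rU_1}],\qquad \rho(t)=\frac{E[U_1e^{tU_1}]}{E[e^{tU_1}]},\qquad g_\lambda(r)=\frac{\ell_\lambda'(r)}{\ell_\lambda(r)}=\lambda\rho(\lambda r).$$
In particular, $\ell_0\equiv1$ and $g_0\equiv0$.

When $\theta=0$, the direction $X/R$ is uniform and independent of $R$. When $\theta=\lambda v$ with $\|v\|=1$, the density of $X$ is multiplied by $\exp(\lambda v^\top x-\lambda^2/2)$. Hence, for bounded $f$,
$$E_\lambda[f(R)]=E_0[\ell_\lambda(R)f(R)],\qquad E_\theta\Big[\frac{v^\top X}{R}\,\Big|\,R\Big]=\rho(\lambda R).\tag{1}$$
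Similarly, the posterior density on $S_\alpha$ is proportional to $e^{\theta^\top x}$, so $\delta_\alpha(X)=g_\alpha(R)X/R$. Also, $\delta_{\rm mle}(X)=h(R)X/R$.

By (1), an estimator $a(R)X/R$ has conditional risk $a(R)^2-2a(R)g_\lambda(R)+\lambda^2$ given $R$. Therefore $\Delta_\alpha(\lambda)=E_\lambda[F_\lambda(R)]$, where
$$F_\lambda=(g_\alpha-g_\lambda)^2-(h-g_\lambda)^2=(h-g_\alpha)(2g_\lambda-g_\alpha-h).\tag{2}$$

**Lemma 1.** *The following hold for $r,t>0$.*

*(a) We have $0<\rho(t)<1$ and $\rho'(t)>0$. If $\lambda>\mu\ge0$, then $g_\lambda>g_\mu$, and $\ell_\lambda/\ell_\mu$ is increasing.*

*(b) For $\alpha,\lambda\ge0$,*
$$r^{p-1}\ell_\alpha(r)\ell_\lambda(r)\{g_\lambda(r)-g_\alpha(r)\}=(\lambda^2-\alpha^2)\int_0^r s^{p-1}\ell_\alpha(s)\ell_\lambda(s)\,ds.\tag{3}$$

*(c) For $\lambda>0$, the ratio $g_\lambda(r)/r$ decreases strictly from $\lambda^2/p$ to $0$. In particular, $g_\lambda'(r)\le g_\lambda(r)/r$.*

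**Proof.** (a) The numbers $\rho(t)$ and $\rho'(t)$ are the mean and variance of $U_1\in[-1,1]$ after tilting by $e^{tU_1}$, and $\rho(0)=0$. The rest follows from $g_\lambda(r)=\lambda\rho(\lambda r)$ and $\{\log(\ell_\lambda/\ell_\mu)\}'=g_\lambda-g_\mu$.

(b) The function $x\mapsto\ell_\lambda(\|x\|)=e^{-\lambda^2/2}E[e^{\lambda U^\top x}]$ is an eigenfunction of the Laplacian with eigenvalue $\lambda^2$. That is,
$$(r^{p-1}\ell_\lambda')'=\lambda^2r^{p-1}\ell_\lambda.\tag{4}$$
The left side of (3) equals $r^{p-1}(\ell_\alpha\ell_\lambda'-\ell_\lambda\ell_\alpha')$. Both sides of (3) vanish at $0$, and by (4) they have the same derivative. This is Green's identity.

(c) Taking $\alpha=0$ in (3) gives
$$\frac{g_\lambda(r)}r=\lambda^2\int_0^1u^{p-1}\frac{\ell_\lambda(ur)}{\ell_\lambda(r)}\,du.$$
For $0<u<1$, the logarithmic derivative of the integrand in $r$ is $ug_\lambda(ur)-g_\lambda(r)<0$. The formula also gives the limit at $0$, and $g_\lambda<\lambda$ gives the limit at infinity. $\square$

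### 2.2. The conditional difference of risks

Fix $\alpha\in[0,m]$. If $\alpha\le\sqrt p$, put $r_0=0$. Otherwise, let $r_0$ be the unique positive solution of $g_\alpha(r)=r$. Since $g_\alpha<m$, we have $r_0<m$, and Lemma 1(c) gives
$$g_\alpha>h\ \text{ on }(0,r_0),\qquad\quad g_\alpha<h\ \text{ and }\ g_\alpha'<1\ \text{ on }(r_0,\infty).\tag{5}$$

The next two lemmas are observations (A) and (B).

**Lemma 2.** *Let $\mu\in\{0,m\}$, and let $\lambda$ lie strictly between $\alpha$ and $\mu$. There is a positive function $K$ on $[0,\infty)$, increasing if $\mu=0$ and decreasing if $\mu=m$, such that*
$$\ell_\lambda F_\lambda\le K\,\ell_\mu F_\mu.$$

**Proof.** For $r>0$, the ratio $\tau=(g_\lambda-g_\alpha)/(g_\mu-g_\alpha)$ lies in $(0,1)$. By (2), $F_\lambda$ is affine in $g_\lambda$, and $F_\alpha=-(h-g_\alpha)^2\le0$. Hence
$$F_\lambda=\tau F_\mu+(1-\tau)F_\alpha\le\tau F_\mu.$$
Take $K=\tau\ell_\lambda/\ell_\mu$. By (3),
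$$K(r)=\frac{\lambda^2-\alpha^2}{\mu^2-\alpha^2}\cdot\frac{\int_0^r s^{p-1}\ell_\alpha(s)\ell_\lambda(s)\,ds}{\int_0^r s^{p-1}\ell_\alpha(s)\ell_\mu(s)\,ds}.$$
This is a positive constant times the average of $\ell_\lambda/\ell_\mu$ over $[0,r]$ with weight $s^{p-1}\ell_\alpha\ell_\mu$. It therefore has a finite positive limit $K(0)$, and it inherits the monotonicity of $\ell_\lambda/\ell_\mu$ given by Lemma 1(a). $\square$

Write $y^+=y\vee0$ and $y^-=(-y)\vee0$. We split the risk difference as $\Delta_\alpha=I+J_+-J_-$, where
$$I(\lambda)=E_\lambda[F_\lambda(R)1_{\{R<r_0\}}],\qquad J_\pm(\lambda)=E_\lambda[F_\lambda^\pm(R)1_{\{R>r_0\}}].$$

**Lemma 3.** *On $[\alpha,m]$, $J_+$ is nondecreasing and $J_-$ is nonincreasing.*

**Proof.** Let $G(\lambda,r)=F_\lambda(r)1_{\{r>r_0\}}$. Realize $R$ as $R_\lambda=\|\lambda v+Z\|$, with $\|v\|=1$ and $Z\sim N_p(0,I_p)$. Then $\partial_\lambda R_\lambda=v^\top X/R$. For any nondecreasing $C^1$ function $\psi$, differentiating and then conditioning as in (1) gives
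$$\frac d{d\lambda}E\big[\psi(G(\lambda,R_\lambda))\big]=E_\lambda\big[\psi'(G)\,\{\partial_\lambda G+\rho(\lambda R)\,\partial_rG\}\big],\tag{6}$$
where $G$ and its derivatives are evaluated at $(\lambda,R)$.

To justify the differentiation, note that Lemma 1 gives $0\le g_\lambda'\le m^2/p$ and $\rho(\lambda r)\le\partial_\lambda g_\lambda(r)\le2$. Since $F_\lambda(r_0)=0$, the function $G$ is bounded and Lipschitz. It is smooth for $r\notin\{0,r_0,m\}$, and for each $\lambda$ these three values of $R_\lambda$ have probability zero. Dominated convergence therefore applies.

The expression in braces in (6) vanishes for $r<r_0$. For $r>r_0$ with $r\ne m$, write $\rho=\rho(\lambda r)$. By (2), half of that expression equals
$$
\begin{aligned}
&(h-g_\alpha)(\partial_\lambda g_\lambda+\rho g_\lambda')-\rho g_\alpha'(g_\lambda-g_\alpha)-\rho h'(h-g_\lambda)\\
&\qquad\ge\ \rho\,\big\{(1-g_\alpha')(g_\lambda-g_\alpha)+(1-h')(h-g_\lambda)\big\},
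\end{aligned}
$$
where we used $h>g_\alpha$, $\partial_\lambda g_\lambda\ge\rho$ and $g_\lambda'\ge0$. The first product on the right is nonnegative by (5), because $\lambda\ge\alpha$. The second is $0$ for $r<m$, and is $m-g_\lambda>0$ for $r>m$.

So $E[\psi(G(\lambda,R_\lambda))]$ is nondecreasing on $[\alpha,m]$. The lemma follows because $y^+$ and $-y^-$ are uniform limits of such functions $\psi$. $\square$

### 2.3. Risk comparisons and dominance results

**Theorem 1.** *Let $p\ge1$, $m>0$ and $0\le\alpha\le m$.*

*(a) If $\Delta_\alpha(0)\le0$, then $\Delta_\alpha\le0$ on $[0,\alpha]$.*

*(b) If $\Delta_\alpha(m)\le0$, then $\Delta_\alpha\le0$ on $[\alpha,m]$.*

*(c) The estimator $\delta_\alpha$ dominates $\delta_{\rm mle}$ on $\Theta(m)$ if and only if $\Delta_\alpha(0)\le0$ and $\Delta_\alpha(m)\le0$. The first of these conditions always holds when $\alpha\le\sqrt p$.*

**Proof.** We have $\Delta_\alpha(\alpha)=-E_\alpha[(h-g_\alpha)^2(R)]<0$. So only the interior points of the intervals in (a) and (b) need attention.

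(a) Let $0<\lambda<\alpha$, and apply Lemma 2 with $\mu=0$. By (5), $F_0=g_\alpha^2-h^2$ is positive on $(0,r_0)$ and negative on $(r_0,\infty)$. Since $K$ increases,
$$\ell_\lambda F_\lambda\le KF_0\le K(r_0)F_0.$$
Taking expectations under $\theta=0$ gives $\Delta_\alpha(\lambda)\le K(r_0)\Delta_\alpha(0)\le0$.

(b) Let $\alpha<\lambda<m$. Apply Lemma 2 with $\mu=m$, so that $K$ decreases, and put $\kappa=1\wedge K(r_0)$.

- On $(0,r_0)$ we have $h<g_\alpha<g_m$, so $F_m<0$ by (2). There $K\ge\kappa$, and hence $\ell_\lambda F_\lambda\le\kappa\,\ell_mF_m$. This gives $I(\lambda)\le\kappa I(m)$.
- On $(r_0,\infty)$ we have $\ell_\lambda F_\lambda^+\le K(r_0)\,\ell_mF_m^+$, so $J_+(\lambda)\le K(r_0)J_+(m)$. Lemma 3 also gives $J_+(\lambda)\le J_+(m)$. Hence $J_+(\lambda)\le\kappa J_+(m)$.
- By Lemma 3, $J_-(\lambda)\ge J_-(m)\ge\kappa J_-(m)$.

Together these give $\Delta_\alpha(\lambda)\le\kappa\Delta_\alpha(m)\le0$.

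(c) The two conditions are clearly necessary. They are sufficient by (a), (b) and $\Delta_\alpha(\alpha)<0$. If $\alpha\le\sqrt p$, then $r_0=0$, so $F_0<0$ on $(0,\infty)$ and $\Delta_\alpha(0)<0$. $\square$

This completes the proof of the criterion. To express it in terms of $\alpha$, we use two consequences of (2) and Lemma 1(a).

- The function $\alpha\mapsto\Delta_\alpha(m)=E_m[(g_m-g_\alpha)^2(R)-(g_m-h)^2(R)]$ is continuous and strictly decreasing on $[0,m]$, and is negative at $\alpha=m$. Let $k_1(p,m)$ be its zero in $[0,m]$, or $0$ if it has none.
- The function $\alpha\mapsto\Delta_\alpha(0)=E_0[g_\alpha^2(R)-h^2(R)]$ is continuous on $[0,\infty)$, and increases strictly from a negative value to infinity. Let $k_2(p,m)$ be its zero.

Theorem 1 then takes the following form.

**Corollary 1.** *For $p\ge1$, $m>0$ and $0\le\alpha\le m$, the estimator $\delta_\alpha$ dominates $\delta_{\rm mle}$ if and only if $k_1(p,m)\le\alpha\le k_2(p,m)$. The upper bound holds automatically when $\alpha\le\sqrt p$.*

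The next statement contains Theorems 1 and 2 of Fourdrinier and Marchand (2010).

**Theorem 2.** *Fix $d>0$. Put $a=1\wedge d$ and*
$$\gamma(d)=3d^2+\frac{2d^4}{1+d^2}-\frac{d(1+4d^2)}{\sqrt{1+d^2}}.$$
*Then*
$$\lim_{p\to\infty}\frac{k_1(p,d\sqrt p)}{\sqrt p}=\sqrt{0\vee\gamma(d)},\qquad \lim_{p\to\infty}\frac{k_2(p,d\sqrt p)}{\sqrt p}=\sqrt{a^2+a}.$$
*The first limit is $0$ exactly when $d\le1/\sqrt3$. The second is $\sqrt2$ when $d\ge1$.*

**Proof.** For $c\ge0$ and $s>0$, let $b(c,s)$ be the nonnegative root of $b^2+b/s=c^2$. It increases strictly with $c$. For $g=g_{c\sqrt p}$, equation (4) reads
$$\frac{g^2}p+\frac{p-1}p\,\frac gr+\frac{g'}p=c^2,$$
and Lemma 1 gives $0\le g/\sqrt p\le c$ and $0\le g'\le c^2$. Consequently $g(r)/\sqrt p\to b(c,s)$ whenever $p\to\infty$ and $r/\sqrt p\to s$.

Now let $m=d\sqrt p$ and $s=\sqrt{1+d^2}$. By the law of large numbers, $R/\sqrt p$ tends in probability to $1$ when $\lambda=0$, and to $s$ when $\lambda=m$. Since $b(d,s)=d^2/s$, bounded convergence in (2) yields
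$$\frac{\Delta_{c\sqrt p}(0)}p\to b(c,1)^2-a^2,\qquad \frac{\Delta_{c\sqrt p}(m)}p\to\{d-b(c,s)\}\{\beta-b(c,s)\},\tag{7}$$
where $\beta=2d^2/s-d$. The first limit has the sign of $c-\sqrt{a^2+a}$. As $\Delta_\alpha(0)$ increases with $\alpha$, this gives the limit for $k_2$.

For $k_1$, expansion shows that $\gamma(d)=\beta(\beta+1/s)$. Here $\beta+1/s=(2d^2+1-ds)/s>0$, because $ds<s^2$. Thus $\gamma(d)$ has the sign of $\beta$, which is that of $d-1/\sqrt3$. The number $c_*=\sqrt{0\vee\gamma(d)}$ satisfies
$$b(c_*,s)=0\vee\beta<b(d,s)<d.$$
So $c_*<d$, and the second limit in (7) is positive for $0\le c<c_*$ and negative for $c_*<c\le d$. As $\Delta_\alpha(m)$ decreases with $\alpha\in[0,m]$, we obtain $k_1(p,d\sqrt p)/\sqrt p\to c_*$. $\square$

### 2.4. Illustrations and implications

We close by recovering two consequences drawn by Fourdrinier and Marchand (2010).

**Example 1.** *(The uniform prior on the boundary)* For $\alpha=m$, part (a) of Theorem 1 covers the whole parameter space, so Lemma 3 is not needed. The quantity
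$$\frac{\Delta_m(0)}{m^2}=E_0\Big[\rho^2(mR)-\Big(1\wedge\frac{R^2}{m^2}\Big)\Big]$$
is continuous in $m$ and increases strictly from $-1$ to $1$. Let $k(p)$ be its zero. For every $p\ge1$, the estimator $\delta_m$ dominates $\delta_{\rm mle}$ if and only if $m\le k(p)$.

Since $\Delta_m(0)<0$ at $m=\sqrt p$, we have $k(p)>\sqrt p$, which gives (i). For $c=d\ge1$, the first limit in (7) has the sign of $d-\sqrt2$. Hence $k(p)/\sqrt p\to\sqrt2$.

**Example 2.** *(Small and large balls)* Let $m=d\sqrt p$ with $d>0$ fixed. If $d<1/\sqrt3$, the second limit in (7) is negative already at $c=0$. Then $k_1(p,m)=0$ for large $p$, and since $m\le\sqrt p$, every $\delta_\alpha$ with $0\le\alpha\le m$ dominates $\delta_{\rm mle}$. If instead $\gamma(d)>2$, then $k_1(p,m)>k_2(p,m)$ for large $p$, and none of them does.
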